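# A Short Proof of the Localization Rate for Changes in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rinaldo, Wang, Wen, Willett and Yu showed that dynamic programming with Lasso fits recovers the number and the locations of the change points in a sparse linear regression model. We give a short proof of their theorem. It uses two deviation bounds, one deterministic inequality for the Lasso, and a single comparison of the estimated partition with the true one. Intervals are not classified by their length or by the number of changes they contain. The argument also gives more: the bound known for the largest localization error holds for the sum of all the errors.

## 1 INTRODUCTION

A standard way to segment a high-dimensional regression time series is to fit a Lasso on each candidate interval and then minimize the total residual sum of squares plus a charge per interval. Rinaldo et al. [11] analyzed this estimator in the following model.

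**Model 1.** The observations $(x_t,y_t)\in\mathbb R^p\times\mathbb R$ obey
$$y_t=x_t^\top\beta_t^*+\varepsilon_t,\qquad t=1,\dots,n.$$
The $x_t$ are i.i.d. centered sub-Gaussian vectors with covariance $\Sigma$. The $\varepsilon_t$ are centered, sub-Gaussian with parameter $\sigma_\varepsilon$, and independent of each other and of the covariates. For integers $1=\eta_0<\eta_1<\dots<\eta_{K+1}=n+1$, we have $\beta_t^*\ne\beta_{t-1}^*$ exactly when $t\in\{\eta_1,\dots,\eta_K\}$.

The task is to recover $K$ and to estimate each $\eta_k$ with an error much smaller than the spacing between changes. Theorem 1 of [11] achieves this while the dimension, sparsity, spacing, jump size and $K$ all vary with $n$. A closely related estimator was studied earlier in [6], and variants were studied later in [7, 9, 10, 14]. Section 3.3 compares these analyses with ours and credits the ideas we borrow.

This paper contributes the following.

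- We prove Theorem 1 of [11] for the same estimator, tuning parameters and signal-to-noise condition. The only outside tools are Bernstein's inequality and the classical symmetrization and contraction inequalities.
- We bound the sum of the localization errors. The bound is smaller by a factor $K$ than the one derived for this estimator in [11].
- In a separate section, we extend the result to designs whose largest eigenvalue is unbounded.

We write $N=n\vee p$ and $\ell=\log N$. An interval is a nonempty set of consecutive integers in $\{1,\dots,n\}$. For a vector $v$, $v(j)$ is its $j$th coordinate and $v(S)$ is its restriction to $S$. A random variable $W$ is sub-Gaussian with parameter $u$ if $\mathbb Ee^{\theta W}\le e^{\theta^2u^2/2}$ for all real $\theta$. This implies $\mathbb EW^2\le u^2$ and $\mathbb EW^4\le16u^4$.

## 2 METHODS

Fix $\lambda,\gamma>0$. For an interval $I$, put
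$$m_I=|I|\vee\ell,\qquad \lambda_I=\lambda\sqrt{m_I},\qquad R_I(v)=\sum_{t\in I}(y_t-x_t^\top v)^2,$$
and define
$$\widehat\beta_I\in\operatorname*{arg\,min}_{v\in\mathbb R^p}\{R_I(v)+\lambda_I\|v\|_1\},\qquad \mathcal L(I)=R_I(\widehat\beta_I).\tag{1}$$
The estimator of [11] is
$$\widehat{\mathcal P}\in\operatorname*{arg\,min}_{\mathcal P}\Big\{\sum_{I\in\mathcal P}\mathcal L(I)+\gamma|\mathcal P|\Big\},\tag{2}$$
where $\mathcal P$ ranges over all partitions of $\{1,\dots,n\}$ into intervals. The estimated change points $\widetilde\eta_1<\dots<\widetilde\eta_{\widehat K}$ are the left endpoints of its intervals, other than $1$. Our results hold for every choice of minimizers.

## 3 MAIN RESULTS

### 3.1 Assumptions

Let $\kappa_k=\|\beta^*_{\eta_k}-\beta^*_{\eta_k-1}\|_2$, $\kappa=\min_{1\le k\le K}\kappa_k$ and $\Delta=\min_{1\le k\le K+1}(\eta_k-\eta_{k-1})$. When $K=0$, conditions on $\kappa$ are void and the conclusions below read $\widehat K=0$.

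**Assumption 1.** The following hold with positive constants $C_\beta,c_x,C_x,\xi,C_{\rm SNR}$.

**a.** (Sparsity.) All $\beta_t^*$ are supported in one set $S$ of size $d_0\ge1$.

**b.** (Boundedness.) $\|\beta_t^*\|_\infty\le C_\beta$ for all $t$.

**c.** (Design.) $\Lambda_{\min}(\Sigma)\ge c_x^2$ and $\max_j\Sigma_{jj}\le C_x^2$. Each $v^\top x_t$ is sub-Gaussian with parameter $C_x\|v\|_2$.

**d.** (Signal-to-noise ratio.) $\Delta\kappa^2\ge C_{\rm SNR}\,d_0^2K\sigma_\varepsilon^2\,\ell^{1+\xi}$.

The last sentence of (c) makes "sub-Gaussian vector" quantitative, in the same way as the proof of Lemma 11 in [11]. Proposition 3 covers the other usual convention.

### 3.2 Localization Rates

Below, $C_1,\dots,C_4$ are positive constants depending only on $c_x$ and $C_x$.

**Theorem 1** ([11, Theorem 1]). *Under Model 1 and Assumption 1, take*
$$\lambda=C_\lambda\sigma_\varepsilon\sqrt{d_0\log(n\vee p)},\qquad \gamma=C_\gamma\sigma_\varepsilon^2(K+1)d_0^2\log(n\vee p),$$
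*with $C_\lambda\ge C_1(1+C_\beta/\sigma_\varepsilon)$ and $C_\gamma\ge C_2C_\lambda^2$. Then, with $C_\epsilon=C_4C_\lambda^2$,*
$$\mathbb P\Big\{\widehat K=K,\ \max_{k\le K}|\widetilde\eta_k-\eta_k|\le\frac{C_\epsilon Kd_0^2\sigma_\varepsilon^2\log(n\vee p)}{\kappa^2}\Big\}\ge1-\frac{C}{n\vee p}.$$
*One can take $C=4$ if $C_{\rm SNR}\ge2C_3C_\gamma$. In general $C$ depends only on $C_3C_\gamma/C_{\rm SNR}$ and $\xi$.*

The constants can be fixed once and for all when $\sigma_\varepsilon$ is bounded away from zero. The proof in [11] has the same dependence on the noise level, since its Lemmas 11–16 require $C_\lambda>8C_\beta C_x/\sigma_\varepsilon$. Section 3.4 shows that some such dependence is necessary.

We obtain Theorem 1 as a special case of the next statement, which holds at every noise level.

**Theorem 2.** *Under Model 1 and Assumption 1(a)–(c), suppose that*
$$\lambda\ge C_1(\sigma_\varepsilon+C_\beta\sqrt{d_0})\sqrt\ell,\qquad \gamma\ge C_2(K+1)d_0\lambda^2,\qquad \Delta\kappa^2\ge C_3\gamma.\tag{3}$$
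*Then, with probability at least $1-4/N$,*
$$\widehat K=K\qquad\text{and}\qquad\sum_{k=1}^K\kappa_k^2\,|\widetilde\eta_k-\eta_k|\le C_4Kd_0\lambda^2.$$

Assumption 1(c) forces $\Lambda_{\max}(\Sigma)\le C_x^2$. This restriction can be removed, so that, for example, equicorrelated Gaussian designs are allowed.

**Proposition 3.** *In Assumption 1(c), replace the parameter $C_x\|v\|_2$ by $C_g(v^\top\Sigma v)^{1/2}$ for a constant $C_g$. Then Theorems 1 and 2 still hold, with $6$ in place of $4$ in the probability bounds and with $C_1,\dots,C_4$ depending also on $C_g$.*

### 3.3 Comparisons

The proof in [11] runs through two propositions and ten lemmas. It treats intervals with zero, one, two, and at least three changes separately, and it splits further according to whether subintervals are long enough for a restricted eigenvalue condition. A final argument excludes $\widehat K>K$.

Later papers obtain better dependence on the sparsity, for modified procedures under their own hypotheses. We do not reprove those results. Xu et al. [14] and Li et al. [7] set the loss to zero on short intervals and keep $K$ bounded. Qian et al. [9, 10] impose a minimal segment length and use a general deterministic lemma. The version in [10] is proved by a case analysis that separates nearly homogeneous intervals from the rest, and its hypotheses must then be verified for the Lasso.

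Several of our ingredients are known.

- Refining a candidate partition by the true one goes back at least to Yao [15]. It is used in [11] to exclude $\widehat K>K$.
- Garreau and Arlot [2] compare the estimated and true segmentations globally for kernel mean changes, with a penalty linear in $K$. This is the closest precedent for Section 5.4. Their signal condition is quadratic in $K$; counting the missed changes keeps ours linear.
- Reading off locations from a squared-error bound appears in [8], and in the analysis of local refinement in [11].
- Centering the Lasso at the average coefficient of an interval comes from [6, 11]. The basic inequality for the Lasso is standard [1].
- Inequality (5) below has the form introduced in [12]. Our proof of it is a first-moment version of the small-ball method [3].

The simplification comes from the form of Lemma 6. It bounds the loss of the fit from *any* interval on *any* subinterval, and it retains the quadratic term. One comparison of partitions then gives both the number of changes and their locations.

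### 3.4 A Lower Bound

**Lemma 4.** *Let $n=6$ and $p\ge2$. There are two distributions with $K=1$, $d_0=2$, $\kappa^2=2$ and $C_\beta=c_x=C_x=1$ that satisfy Model 1 and Assumption 1(a)–(c) for every $\sigma_\varepsilon>0$, and such that every estimator differs from $\eta_1$ with probability at least $2^{-7}$ under one of them.*

Suppose the constants in Theorem 1 were uniform as $\sigma_\varepsilon\downarrow0$. For each $p$, a small enough $\sigma_\varepsilon$ would make Assumption 1(d) true and the error bound less than one. This would give exact recovery with probability tending to one as $p\to\infty$, contrary to Lemma 4.

## 4 DISCUSSION

The factor $K$ in the rate of [11] pays for all $K$ localization errors together. The part of the proof that concerns partitions uses only the two inequalities of Lemma 6. It therefore applies to any other additive loss and fitting method for which these inequalities hold.

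---

# Supplementary Materials

## 5 Proof of Theorems 1 and 2

### 5.1 Sketch of the Proofs

Lemma 5 gives two deviation bounds on all intervals. The first keeps every Lasso fit in an $\ell_1$-ball of radius $3C_\beta d_0$. On that ball, the second is a strong convexity bound with additive error $O(d_0\lambda^2)$, whatever the length of the interval. This yields Lemma 6, which we sum over the common refinement of the true and estimated partitions.

We may assume $N\ge4$. Let $X_I$ be the matrix with rows $x_t^\top$, $t\in I$, and put
$$\beta_I^*=\frac1{|I|}\sum_{t\in I}\beta_t^*,\qquad B=C_\beta d_0.$$
Each $\beta_I^*$ is supported in $S$ and satisfies $\|\beta_I^*\|_1\le B$.

### 5.2 Large Probability Events

We use two textbook facts.

**Bernstein's inequality** [13, Lemma 2.7.7 and Theorem 2.8.1]. Let $(U_t,V_t)$, $t\in I$, be independent pairs of sub-Gaussian variables, the product of whose two parameters is at most $w_t$. For an absolute constant $C_0$, with probability at least $1-2N^{-4}$,
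$$\Big|\sum_{t\in I}(U_tV_t-\mathbb EU_tV_t)\Big|\le C_0\Big\{\Big(\ell\sum_{t\in I}w_t^2\Big)^{1/2}+\ell\max_{t\in I}w_t\Big\}.$$

**Symmetrization and contraction** [4, Lemma 6.3 and Theorem 4.12]. Let $T\subset\mathbb R^p$ be bounded, let $F:\mathbb R_+\to\mathbb R_+$ be convex and increasing, and let $\omega_t$ be independent uniform signs, independent of the data. Then
$$\mathbb EF\Big(\sup_{v\in T}\Big|\sum_{t\in I}\big(|x_t^\top v|-\mathbb E|x_t^\top v|\big)\Big|\Big)\le\mathbb EF\Big(4\sup_{v\in T}\Big|\sum_{t\in I}\omega_tx_t^\top v\Big|\Big).$$

**Lemma 5.** *There are $a,A>0$ and $C_1\ge1$, depending only on $c_x,C_x$, with the following property. If $\lambda$ satisfies (3), then with probability at least $1-4/N$ every interval $I$ satisfies*
$$\Big\|\sum_{t\in I}x_t(y_t-x_t^\top\beta_I^*)\Big\|_\infty\le\frac{\lambda_I}4,\tag{4}$$
$$\|X_Iv\|_2^2\ge2a\,m_I\|v\|_2^2-A\ell\|v\|_1^2\quad\text{for all }v\in\mathbb R^p.\tag{5}$$

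*Proof.* The sum in (4) has mean $\Sigma\sum_{t\in I}(\beta_t^*-\beta_I^*)=0$. The variable $y_t-x_t^\top\beta_I^*=\varepsilon_t+x_t^\top(\beta_t^*-\beta_I^*)$ is sub-Gaussian with parameter $u=\sigma_\varepsilon+2C_xC_\beta\sqrt{d_0}$. Bernstein's inequality bounds each coordinate of the sum by $2C_0C_xu\sqrt{\ell m_I}$, which is at most $\lambda_I/4$ for large $C_1$. There are at most $N^3$ pairs of an interval and a coordinate, so (4) fails somewhere with probability at most $2/N$.

For (5), Hölder's inequality gives
$$\mathbb E|x_t^\top v|\ge\frac{\{\mathbb E(x_t^\top v)^2\}^{3/2}}{\{\mathbb E(x_t^\top v)^4\}^{1/2}}\ge\mu\|v\|_2,\qquad\mu=\frac{c_x^3}{4C_x^2}.$$
Let $Z_I=\sup_{\|v\|_1\le1}\big|\sum_{t\in I}(|x_t^\top v|-\mathbb E|x_t^\top v|)\big|$. By symmetrization and contraction, for $\theta>0$,
$$\mathbb Ee^{\theta Z_I}\le\mathbb E\exp\Big(4\theta\Big\|\sum_{t\in I}\omega_tx_t\Big\|_\infty\Big)\le2p\exp(8\theta^2C_x^2|I|).$$
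Hence $\mathbb P(Z_I>z)\le2p\exp\{-z^2/(32C_x^2|I|)\}$. With probability at least $1-2/N$, therefore, $Z_I\le12C_x\sqrt{|I|\ell}$ for all $I$. On this event, homogeneity and Cauchy–Schwarz give
$$\mu|I|\,\|v\|_2\le\|X_Iv\|_1+Z_I\|v\|_1\le\sqrt{|I|}\,\big(\|X_Iv\|_2+12C_x\sqrt\ell\,\|v\|_1\big).$$
Since $\sqrt{m_I}\le\sqrt{|I|}+\sqrt\ell$ and $\|v\|_2\le\|v\|_1$, it follows that
$$\mu\sqrt{m_I}\,\|v\|_2\le\|X_Iv\|_2+(12C_x+\mu)\sqrt\ell\,\|v\|_1.$$
Squaring proves (5) with $a=\mu^2/4$ and $A=(12C_x+\mu)^2$. ∎

### 5.3 An Auxiliary Lemma

The rest of the proof is deterministic. Put
$$\rho=(16A+2/a)\,d_0\lambda^2.$$

**Lemma 6.** *Let $\lambda$ satisfy (3), and let $J\subseteq I$ be intervals that both satisfy (4) and (5). Then*
$$\mathcal L(I)\le R_I(\beta_I^*)+\rho,\tag{6}$$
$$R_J(\widehat\beta_I)\ge R_J(\beta_J^*)+a|J|\,\|\widehat\beta_I-\beta_J^*\|_2^2-2\rho.\tag{7}$$

*Proof.* Write $b=\widehat\beta_I$, $v_J=b-\beta_J^*$ and $D_J=R_J(b)-R_J(\beta_J^*)$. Everything we show for $J$ also applies with $J=I$. Expanding the square and using (4),
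$$D_J\ge\|X_Jv_J\|_2^2-\tfrac12\lambda_J\|v_J\|_1.\tag{8}$$
By the optimality of $b$ in (1),
$$D_I\le\lambda_I\big(\|\beta_I^*\|_1-\|b\|_1\big)\le\lambda_I\big(\|v_I(S)\|_1-\|b(S^c)\|_1\big).\tag{9}$$
Together, (8) for $I$ and (9) give $\|b\|_1-\|\beta_I^*\|_1\le\frac12(\|b\|_1+\|\beta_I^*\|_1)$. So $\|b\|_1\le3B$ and $\|v_J\|_1\le4B$.

By (3), $B^2\ell\le d_0\lambda^2$, so (5) becomes
$$\|X_Jv_J\|_2^2\ge2a\,m_J\|v_J\|_2^2-16Ad_0\lambda^2.$$
We also have
$$\tfrac52\lambda_J\|v_J(S)\|_1\le\tfrac52\lambda\sqrt{d_0m_J}\,\|v_J\|_2\le a\,m_J\|v_J\|_2^2+2d_0\lambda^2/a.$$
Insert these two bounds in (8), and use $\|v_J\|_1=\|v_J(S)\|_1+\|b(S^c)\|_1$:
$$D_J\ge a\,m_J\|v_J\|_2^2+2\lambda_J\|v_J(S)\|_1-\tfrac12\lambda_J\|b(S^c)\|_1-\rho.\tag{10}$$
Comparing (10) for $I$ with (9) yields
$$\lambda_I\|v_I(S)\|_1+\tfrac12\lambda_I\|b(S^c)\|_1\le\rho.$$
With this bound, (9) gives (6). Since $\lambda_J\le\lambda_I$, (10) gives (7). ∎

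### 5.4 Comparing the Two Partitions

*Proof of Theorem 2.* Work on the event of Lemma 5. Take $C_2=6(16A+2/a)$ and $C_3=16/a$, so that
$$\gamma\ge6(K+1)\rho,\qquad a\Delta\kappa^2\ge16\gamma.$$
For $t\in I\in\widehat{\mathcal P}$, let $b_t=\widehat\beta_I$, and put $H=\sum_{t=1}^n\|b_t-\beta_t^*\|_2^2$.

**Step 1: an upper bound on $H$.** If $\beta_t^*$ is constant on $J$, then $R_J(\beta_J^*)=\sum_{t\in J}\varepsilon_t^2$. The true and estimated change points together cut $\{1,\dots,n\}$ into at most $K+\widehat K+1$ such intervals. Summing (7) over them gives
$$\sum_{I\in\widehat{\mathcal P}}\mathcal L(I)\ge\sum_{t=1}^n\varepsilon_t^2+aH-2(K+\widehat K+1)\rho.\tag{11}$$
By (6), the true partition has total loss at most $\sum_t\varepsilon_t^2+(K+1)\rho$. It is a competitor in (2). Therefore, with $g=\gamma-2\rho$,
$$aH+g(\widehat K-K)\le(5K+3)\rho<g.\tag{12}$$

**Step 2: a lower bound on $H$.** Let $r_k=\Delta\wedge\min_j|\widetilde\eta_j-\eta_k|$, with $r_k=\Delta$ if $\widehat K=0$. For $1\le i\le r_k$, the times $\eta_k-i$ and $\eta_k+i-1$ lie in the same estimated interval, so they share the same $b_t$. Their true coefficients are at distance $\kappa_k$. Their two terms in $H$ thus add up to at least $\kappa_k^2/2$. Each time occurs in at most two of these pairs, one for each end of its true segment. Hence
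$$H\ge\frac14\sum_{k=1}^K\kappa_k^2r_k.\tag{13}$$

**Step 3: counting.** The $K$ open windows $(\eta_k-\Delta/2,\eta_k+\Delta/2)$ are disjoint. Let $M$ be the number of windows that contain no estimated change point. Then $\widehat K-K\ge-M$. By (13), $aH\ge aM\Delta\kappa^2/8\ge2gM$. So (12) gives
$$M\le2M+\widehat K-K<1.$$
These quantities are integers, so $M=0$ and $\widehat K=K$.

The $k$th window therefore contains exactly one estimate, namely $\widetilde\eta_k$, and $r_k=|\widetilde\eta_k-\eta_k|$. For $K\ge1$, (12) and (13) now give
$$\sum_{k=1}^K\kappa_k^2|\widetilde\eta_k-\eta_k|\le4H\le\frac{4(5K+3)\rho}a\le\frac{32K\rho}a.$$
This is the claim, with $C_4=32(16A+2/a)/a$. ∎

*Proof of Theorem 1.* The conditions on $C_\lambda$ and $C_\gamma$ give the first two inequalities in (3). For $K\ge1$, Assumption 1(d) gives $\Delta\kappa^2\ge C_{\rm SNR}\ell^\xi\gamma/(2C_\gamma)$. So the third inequality holds once
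$$N\ge N_0:=\exp\{(2C_3C_\gamma/C_{\rm SNR})^{1/\xi}\}.$$
For such $N$, apply Theorem 2 and use $\kappa_k\ge\kappa$. With $C=4\vee N_0$, the claim is trivial for smaller $N$. ∎

## 6 Proof of Proposition 3

Write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}\le C_x\|v\|_1$ and $s=\sigma_\varepsilon+C_\beta\sqrt{d_0}$. The symbol $\lesssim$ hides constants that depend only on $c_x,C_x,C_g$, and not on $C_1$.

The proof of (5) is unchanged, with $\mu=c_x/(4C_g^2)$ and with $C_gC_x$ as the parameter of each coordinate of $x_t$. We need a substitute for (4).

For an interval $I$, let $z=(z_t)_{t\in I}$, where $z_t=y_t-x_t^\top\beta_I^*$. The variable $z_t$ is sub-Gaussian with parameter
$$u_t=\sigma_\varepsilon+C_g\|\beta_t^*-\beta_I^*\|_\Sigma\lesssim s\sqrt{d_0}.$$
With probability at least $1-4/N$, Bernstein's bound holds for the sums of $x_t(j)z_t$, of $z_t^2$ and of $\varepsilon_t^2$, for all $I$ and $j$. Work on this event. If $\beta_t^*$ is constant on $I$, then $u_t=\sigma_\varepsilon$ and (4) holds as before.

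**Claim.** *For large $C_1$, every interval satisfies (4) or*
$$\mathcal L(I)\ge\sum_{t\in I}\big(\varepsilon_t^2+a\|\beta_t^*\|_2^2\big)-2\rho.\tag{14}$$

The claim suffices. In Section 5.4, set $b_t=0$ on each $I\in\widehat{\mathcal P}$ that violates (4), and use (14) there in place of (7). Then (11) still holds, and the rest of the proof uses only that $b_t$ is constant on each estimated interval.

To prove the claim, suppose (14) fails. Then $\mathcal L(I)+2\rho\lesssim s^2m_I$. Since $\rho\gtrsim C_1^2s^2d_0\ell$, a large $C_1$ forces $m_I=|I|>d_0\ell$. Put $h=s\sqrt{|I|}$ and $v=\widehat\beta_I-\beta_I^*$, and let $e=z-X_Iv$ be the Lasso residual. We then have
$$\|e\|_2\lesssim h,\qquad B\sqrt\ell\le h,\qquad\sqrt\ell\max_tu_t\lesssim h,\qquad\lambda_I\ge C_1h\sqrt\ell.$$

Let $\nu^2=\sum_{t\in I}\|\beta_t^*-\beta_I^*\|_\Sigma^2$. Then $\nu^2\le\mathbb E\|z\|_2^2$ and $\sum_tu_t^2\lesssim(\nu+h)^2$. The Bernstein bounds give
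$$\|X_I^\top z\|_\infty\lesssim\sqrt\ell\,(\nu+h),\qquad\nu^2-\|z\|_2^2\lesssim h(\nu+h).$$
With $G=\|z\|_2+h$, the second bound implies $\nu\lesssim G$. Hence $\|X_I^\top z\|_\infty\lesssim G\sqrt\ell$.

By (1), $2X_I^\top e/\lambda_I$ is a subgradient of $\|\cdot\|_1$ at $\widehat\beta_I$. Therefore
$$\lambda_I\big(\|\widehat\beta_I\|_1-\|\beta_I^*\|_1\big)\le2e^\top X_Iv=2e^\top(z-e)\le2\|e\|_2\|z\|_2.$$
It follows that $\|v\|_1\le2B+2\|e\|_2\|z\|_2/\lambda_I$, and so $\sqrt\ell\,\|v\|_1\lesssim h+G/C_1$. The identity $\|z\|_2^2=z^\top e+(X_I^\top z)^\top v$ now gives
$$G^2\lesssim Gh+G^2/C_1.$$
For large $C_1$ this means $G\lesssim h$. Thus $\|X_I^\top z\|_\infty\lesssim h\sqrt\ell\le\lambda_I/C_1$, which implies (4) for large $C_1$. ∎

## 7 Proof of the Lower Bound

*Proof of Lemma 4.* We use a two-point argument in the style of [5]. Let the coordinates of $x_t$ be independent uniform signs, and let $\varepsilon_t=0$. Set $y_t=x_t(1)$ for $t<\eta_1$ and $y_t=x_t(2)$ for $t\ge\eta_1$. The two distributions have $\eta_1=3$ and $\eta_1=4$. Generate both from the same covariates. With probability $2^{-6}$ we have $x_t(1)=x_t(2)$ for all $t$, and the two data sets coincide. On that event any estimator is wrong for at least one of them, so the two error probabilities add up to at least $2^{-6}$. ∎
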